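# A Sharp Rounding Algorithm for Long-Only Sparse Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical bounds on the duality gap of sparse portfolio selection grow with the rank of the covariance matrix, which often exceeds the number of positions allowed. We show that the rank can be replaced by the *effective dimension*, the number of degrees of freedom of an associated ridge regression. We consider long-only portfolios with an arbitrary covariance matrix and $m$ linear side constraints. Our deterministic polynomial-time algorithm takes any point of the ridge-regularized perspective relaxation, with cardinality budget $k$ and effective dimension $d$. It returns a feasible portfolio with at most $k+\lceil d\rceil+m+2$ positions and no larger objective. For minimum-variance problems with $k>d+m+2$, it also finds a $k$-sparse portfolio within a factor $k/(k-d-m-2)$ of that point's value.

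The coefficient of $d$ in the first bound cannot be lowered for this relaxation. If the ridge parameter is part of the input, no polynomial-time algorithm can lower it unless P = NP. The same method determines, for every spectrum and to within two securities, the worst-case number of securities needed to track a portfolio to a given variance. In the absence of side constraints, it also yields an approximation scheme which is fixed-parameter tractable in the number of factors and in the ratio of the largest variance to the ridge coefficient. The main tool is a new matrix inequality for volume sampling.

**Key words:** sparse portfolio selection, perspective relaxation, effective dimension, volume sampling.

## 1. Introduction

In the model of Markowitz (1952), an investor trades off expected returns $\mu\in\mathbb R^n$ against a covariance matrix $\Sigma\succeq0$, into which we absorb the risk aversion. Following Bienstock (1996), practical versions add linear inequalities and a limit on the number of positions:

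$$\min_{x\in\mathcal X}\ \tfrac12x^\top\Sigma x-\mu^\top x\quad\text{s.t.}\quad\|x\|_0\le k.\tag{1}$$

Here $\mathcal X=\{x\in\Delta:\ l\le Ax\le u\}$, $\Delta$ is the unit simplex, and $A\in\mathbb R^{m\times n}$.

Bertsimas and Cory-Wright (2022) add a ridge term with parameter $\gamma>0$:

$$\min_{x\in\mathcal X}\ f(x):=\tfrac12x^\top\Sigma x+\tfrac1{2\gamma}\|x\|_2^2-\mu^\top x\quad\text{s.t.}\quad\|x\|_0\le k.\tag{2}$$

They bound Problem (2) from below by its perspective relaxation (Frangioni and Gentile 2006),

$$\min_{x\in\mathcal X,\ z\in[0,1]^n}\ F(x,z):=\tfrac12x^\top\Sigma x+\frac1{2\gamma}\sum_i\frac{x_i^2}{z_i}-\mu^\top x\quad\text{s.t.}\quad e^\top z\le k,\tag{3}$$

where $z_i=0$ forces $x_i=0$ and $0/0=0$. They give a sufficient condition for (3) to be exact, and argue that stronger regularization shrinks its gap. Their experiments solve, or nearly solve, instances where the rank of $\Sigma$ is far larger than $k$. This raises a question: which feature of $\Sigma$ and $\gamma$ determines the cost of sparsity?

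### 1.1. Problem Formulation and Main Contributions

The *effective dimension* of a matrix $M\succeq0$ is

$$d(M):=\operatorname{tr}\,M(I+M)^{-1}\le\min\{\operatorname{rank}M,\ \operatorname{tr}M\}.$$

It counts large eigenvalues almost fully, and small ones in proportion to their size.

Our first contribution is a rounding theorem (Theorem 1). It says that, for a convex quadratic over $\mathcal X$, a cardinality constraint never costs more than a ridge penalty, provided the cardinality exceeds the penalty's degrees of freedom by $m+2$. Applied to a point $(x,z)$ of (3), with $Z=\operatorname{Diag}(z)$ and $d=d(\gamma Z^{1/2}\Sigma Z^{1/2})$, it shows that $\lceil d\rceil+m+2$ extra positions suffice to attain $F(x,z)$ (Theorem 3). If there are no side constraints, it leads to an approximation scheme for factor models (Theorem 5).

Our second contribution is to show that the effective dimension is the correct quantity, including its constant. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\operatorname{Diag}(x)^{1/2}\,\Sigma\operatorname{Diag}(x)^{1/2}$ for a portfolio $x\in\Delta$, and let

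$$d_\lambda:=\sum_j\frac{\lambda_j}{\lambda_j+\lambda}.\tag{4}$$

Then some portfolio of $\lceil d_\lambda\rceil+2$ securities tracks $x$ with variance at most $\lambda$. For every spectrum and every $\lambda>0$, there is an instance where $\lceil d_\lambda\rceil$ securities are necessary (Theorem 4).

### 1.2. The Guarantees of State-of-the-Art Approaches

Earlier results are easiest to compare on the tracking problem without side constraints. Table 1 translates them into our notation.

**Table 1.** Tracking a portfolio with few securities, by approach.

| Reference | Number of securities | Tracking variance | Long-only |
|---|---|---|---|
| Carathéodory's theorem | $\operatorname{rank}\Sigma+1$ | $0$ | yes |
| Maurey's lemma (Pisier 1981) | $\lceil\sum_j\lambda_j/\lambda\rceil$ | $\lambda$ | yes |
| Bach (2017) | $O(d_\lambda\log d_\lambda)$ | $O(\lambda)$ | no |
| Implied by Mutný et al. (2020) | $d_\lambda$ on average | $\lambda$ on average | no |
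| Hayakawa et al. (2022) | $K$ | $O(\sum_{j\ge K}\lambda_j)$ | yes |
| Theorem 4 | $\lceil d_\lambda\rceil+2$ | $\lambda$ | yes |

The last row contains the first two, up to two securities.

### 1.3. Background and Literature Review

Three lines of work are relevant.

**Rank-based bounds.** The Shapley–Folkman lemma bounds the duality gap of a separable problem through the number of coupling constraints (Aubin and Ekeland 1976, Udell and Boyd 2016). Askari et al. (2022) apply it to sparse problems with low-rank or nearly low-rank data. Yi and Li (2026) sparsify relaxed solutions to approximate sparse ridge regression. Bienstock and Chen (2024) use dynamic programming to find superoptimal, slightly infeasible portfolios in factor models.

**Randomized rounding.** Pilanci et al. (2015) and Xie and Deng (2020) round the regression analogue of (3) independently. Discrepancy and thinning methods (Bansal 2019, Li et al. 2024) control a few directions exactly and the rest on average. They preserve signs, and are a natural route to bounds like ours up to constant or logarithmic factors.

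**Volume sampling.** Sampling subsets in proportion to a determinant gives strong guarantees in experimental design (Nikolov et al. 2019). With a regularizer, these guarantees involve the effective dimension (Dereziński et al. 2020). The underlying expectation formulas appear in Mutný et al. (2020) and Rodomanov and Kropotov (2020), and Belhadji et al. (2020) use them for interpolation. These works are the closest to ours. They fit the selected weights by unconstrained least squares, which here would mean short selling.

**Connection to our approach.** Without sign constraints, Theorem 1 is a short consequence of these formulas, and we do not regard that case as new. What is new, to our knowledge, is that nonnegativity costs nothing. This follows from a deletion inequality (Theorem 2). Our algorithm combines it with the method of conditional expectations, which Deshpande and Rademacher (2010) used for volume sampling, and with the removal of vanishing coordinates, as in Lawson and Hanson (1974).

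### 1.4. Structure

- Section 2 compares ridge penalties with random supports.
- Section 3 proves the deletion inequality and the rounding theorem.
- Section 4 derives guarantees for Problems (1) and (2).
- Section 5 shows that the coefficient of $d$ is optimal.

**Notation.** We write $e$ for the vector of ones, $\circ$ for the entrywise product, and $[t^j]$ for the coefficient of $t^j$. The principal submatrix of $Q$ on $S$ is $Q_S$, and $Q_S^\dagger$ is its inverse padded with zeros. Vectors are padded in the same way. The $j$th elementary symmetric polynomial is $E_j$, with $E_0=1$ and $E_{-1}=0$. We write $s_{-i}$ and $s_{-ij}$ for $s$ with the indicated entries removed. For $s\ge0$, Newton's inequalities give $E_j(s)^2\ge E_{j-1}(s)E_{j+1}(s)$. Running times refer to rational data in the bit model.

## 2. Ridge Regularization and Random Supports

Fix $Q\succ0$ and an integer $K\ge1$. A *state* is a pair $(T,w)$ with $T\subseteq[n]$ and $w\in\mathbb R^T_+$, such that $T_0:=\{i\in T:w_i=0\}$ satisfies $|T_0|\le K\le|T|$. The state is *open* if both inequalities are strict.

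A state defines a random $K$-element set $S\subseteq T$ and a matrix $G$ on $\mathbb R^T$:

$$\mathbb P(S)\propto\det(Q_S)\prod_{i\in T\setminus S}w_i,\qquad G(T,w):=\mathbb E\,Q_S^\dagger.$$

The sets of positive probability are exactly those containing $T_0$. If $|T_0|<K$, each index lies in such a set, so $G\succ0$.

Let $W=\operatorname{Diag}(w)$. Differentiating the expansion

$$\det(W+tQ_T)=\sum_{S\subseteq T}t^{|S|}\det(Q_S)\prod_{i\in T\setminus S}w_i$$

with respect to $Q_T$ gives

$$G(T,w)=\frac{[t^{K-1}]\operatorname{adj}(W+tQ_T)}{[t^K]\det(W+tQ_T)}.\tag{5}$$

Thus $G$ is continuous in $w$, and is computable in polynomial time by interpolation. If $w>0$ and $L=W^{-1/2}Q_TW^{-1/2}$, then

$$G=W^{-1/2}H(L)W^{-1/2},\qquad H(L):=\frac{[t^{K-1}]\operatorname{adj}(I+tL)}{[t^K]\det(I+tL)}.\tag{6}$$

The map $H$ commutes with orthogonal changes of basis. If $L$ has eigenvalues $s_i$, then $H(L)$ has the same eigenvectors, with eigenvalues $E_{K-1}(s_{-i})/E_K(s)$. This is the formula of Rodomanov and Kropotov (2020).

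Whenever $Q,W\succeq0$ and $Q+W\succ0$, we define the *degrees of freedom*

$$\operatorname{df}(Q,W):=\operatorname{tr}\,Q(Q+W)^{-1}=n-\operatorname{tr}\,W(Q+W)^{-1}.$$

**Lemma 1.** *Let $Q\succ0$, $w\in\mathbb R^n_+$ and $\operatorname{df}(Q,W)+1\le K<n$. Then $([n],w)$ is an open state, and $G([n],w)^{-1}\preceq Q+W$.*

*Proof of Lemma 1.* Since $W^{1/2}(Q+W)^{-1}W^{1/2}\preceq I$, we have $\operatorname{df}(Q,W)\ge n-\operatorname{rank}W=|T_0|$. Hence the state is open. Increasing $w$ does not increase $\operatorname{df}$, so by continuity we may assume $w>0$. Then $\operatorname{df}(Q,W)=\sum_js_j/(1+s_j)$, and $H(L)^{-1}$ has eigenvalues

$$s_i+\frac{E_K(s_{-i})}{E_{K-1}(s_{-i})}.$$

Consider a sum of independent Bernoulli variables with means $s_j/(1+s_j)$, $j\ne i$. It equals $a$ with probability proportional to $E_a(s_{-i})$, and its mean is strictly less than $K-1$. Such a sum is unimodal, and each mode lies within one of the mean (Darroch 1964). Each mode is therefore at most $K-1$, which gives $E_K(s_{-i})\le E_{K-1}(s_{-i})$. Thus $H(L)^{-1}\preceq L+I$, and (6) completes the proof. ∎

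If short sales were allowed, Lemma 1 would suffice. The minimum of $\frac12y^\top Qy-c^\top y$ over $\mathbb R^S$ has expectation $-\frac12c^\top Gc$, which is at most the ridge value $-\frac12c^\top(Q+W)^{-1}c$. However, the minimizers $Q_S^\dagger c$ can have negative entries even when their mean is positive.

## 3. A Rounding Method

We now state our main result.

**Theorem 1.** *Let $q(y)=\frac12y^\top Qy-c^\top y$ with $Q\succeq0$, and let $W\succeq0$ be diagonal with $Q+W\succ0$. Let $A\in\mathbb R^{m\times n}$, $x\in\Delta$, and let $K$ be an integer with*

$$K\ge\operatorname{df}(Q,W)+m+2.$$

*Then there is a $y\in\Delta$ such that*

$$\|y\|_0\le K,\qquad Ay=Ax,\qquad q(y)\le q(x)+\tfrac12x^\top Wx.$$

*Such a $y$ can be computed deterministically in polynomial time.*

**Remark 1.** The existence statement extends to any smooth objective $g$ whose Hessian is at most $Q$ on $\Delta$. One applies the theorem with $c=Qx-\nabla g(x)$.

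### 3.1. A Deletion Inequality

The quadratic form $x^\top G^{-1}x$ will serve as our potential. We first show that it does not increase when we delete a security of zero weight.

**Theorem 2.** *Let $Q\succ0$, let $(T,w)$ be an open state, and let $T'$ be $T$ with one index removed. Then for all $x\in\mathbb R^{T'}$,*

$$x^\top G(T',w)^{-1}x\le x^\top G(T,w)^{-1}x.$$

*Proof of Theorem 2.* By continuity we may assume $w>0$. Let $N=|T'|\ge K$, place the removed index last, and let $L'$ be the leading $N\times N$ block of $L$. We use (6) and the identity $v^\top H^{-1}v=\max_\nu\{2v^\top\nu-\nu^\top H\nu\}$. They show that it suffices to extend each $\nu\in\mathbb R^N$ to some $\bar\nu\in\mathbb R^{N+1}$ with

$$\bar\nu^\top H(L)\bar\nu\le\nu^\top H(L')\nu.\tag{7}$$

After an orthogonal change of the first $N$ coordinates, we have $L'=\operatorname{Diag}(s)$ with $s>0$. For $i\le N$, write

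$$L_{i,N+1}=\sqrt{s_i}\,\beta_i,\qquad L_{N+1,N+1}=\eta+\|\beta\|^2,\qquad\nu_i=\sqrt{s_i}\,y_i.$$

Here $\eta>0$ because $L\succ0$. We set $\bar\nu_{N+1}=\beta^\top y+\kappa$ and choose $\kappa$ below.

*Step 1: two scalar inequalities.* For $i\ne j$, define

$$a_i=\frac{E_{K-1}(s_{-i})}{E_{K-1}(s)}>0,\qquad b_i=\frac{E_K(s_{-i})}{E_K(s)},\qquad a_{ij}=\frac{E_{K-1}(s_{-ij})}{E_{K-1}(s)}.$$

Let $D(v)=E_{K-1}(v)^2-E_K(v)E_{K-2}(v)\ge0$. Expanding with $E_p(s)=E_p(s_{-i})+s_iE_{p-1}(s_{-i})$ gives

$$a_i-b_i=\frac{s_i\,D(s_{-i})}{E_{K-1}(s)E_K(s)}\ge0,\qquad a_{ij}-a_ib_j=\frac{s_j\,D(s_{-ij})}{E_{K-1}(s)E_K(s)}\ge0.\tag{8}$$

*Step 2: expanding both sides of (7).* Let $P=\prod_i(1+ts_i)$ and $R=(I+tL')^{-1}$. The Schur complement of $I+tL'$ in $I+tL$ is

$$\tau=1+t\eta+t\beta^\top R\beta.$$

Hence $\det(I+tL)=P\tau$, whose $t^K$ coefficient is

$$\Lambda=E_K(s)+E_{K-1}(s)\Big(\eta+\sum_ia_i\beta_i^2\Big).\tag{9}$$

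Block inversion and the identity $tL'R=I-R$ give

$$t\,\bar\nu^\top\operatorname{adj}(I+tL)\,\bar\nu=P\tau\big(\|y\|^2-y^\top Ry\big)+tP\big(\kappa+\beta^\top Ry\big)^2.\tag{10}$$

Let $\omega_{ij}=\beta_iy_j-\beta_jy_i$. Lagrange's identity reads

$$(\beta^\top R\beta)(y^\top Ry)-(\beta^\top Ry)^2=\sum_{i<j}R_{ii}R_{jj}\,\omega_{ij}^2.$$

We take the $t^K$ coefficient of (10) and choose $\kappa=-\sum_ia_i\beta_iy_i$. This yields

$$\Lambda\big(\|y\|^2-\bar\nu^\top H(L)\bar\nu\big)=E_K(s)\sum_ib_iy_i^2+E_{K-1}(s)\Big(\eta\sum_ia_iy_i^2+\sum_{i<j}a_{ij}\omega_{ij}^2+\kappa^2\Big).$$

On the other side, $\|y\|^2-\nu^\top H(L')\nu=\sum_ib_iy_i^2$. By (9) and $a_i\ge b_i$, inequality (7) therefore follows from

$$\sum_{i<j}a_{ij}\omega_{ij}^2+\kappa^2\ \ge\ \Big(\sum_ia_i\beta_i^2\Big)\Big(\sum_jb_jy_j^2\Big).\tag{11}$$

*Step 3: proving (11).* Let $\zeta_i=1-b_i/a_i\ge0$, and define $C_{ij}=a_ia_j\min(\zeta_i,\zeta_j)$ for all $i,j$. This matrix is positive semidefinite, since

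$$\min(\zeta_i,\zeta_j)=\int_0^\infty\mathbf 1\{t\le\zeta_i\}\,\mathbf 1\{t\le\zeta_j\}\,dt.$$

It also satisfies $C_{ij}\le a_i(a_j-b_j)$. Consequently,

$$\sum_{i<j}C_{ij}\omega_{ij}^2=\sum_{i,j}C_{ij}\beta_i^2y_j^2-(\beta\circ y)^\top C(\beta\circ y)\le\Big(\sum_ia_i\beta_i^2\Big)\Big(\sum_j(a_j-b_j)y_j^2\Big).\tag{12}$$

A second use of Lagrange's identity gives

$$\sum_{i<j}a_ia_j\omega_{ij}^2+\kappa^2=\Big(\sum_ia_i\beta_i^2\Big)\Big(\sum_ja_jy_j^2\Big).\tag{13}$$

Finally, (8) implies $a_{ij}\ge\max(a_ib_j,\,a_jb_i)=a_ia_j-C_{ij}$. Subtracting (12) from (13) thus proves (11). ∎

### 3.2. Rounding over the Nonnegative Orthant

We continue to assume $Q\succ0$. For a state with $|T_0|<K$, define

$$\Phi(T,w):=\min_{x\in\mathbb R^T_+}\ \tfrac12x^\top G(T,w)^{-1}x-c^\top x.\tag{14}$$

Take an open state and an index $i\in T\setminus T_0$. Conditioning on whether $i\in S$ gives

$$G=G_p:=pG_1+(1-p)G_0,\qquad p=\mathbb P(i\in S)\in(0,1).$$

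The matrix $G_1$ belongs to the state with $w_i=0$, and $G_0$ to the state with $i$ removed. Neither depends on $w_i$. Moreover, $p=1/(1+\theta w_i)$ for some $\theta>0$ independent of $w_i$. We can therefore realize every $p\in(0,1)$ by changing $w_i$ alone.

**Algorithm 1.** Rounding by conditioning and deletion.

Start with $T=[n]$ and $w=\operatorname{diag}(W)$. While $|T_0|<K<|T|$, do the following.

1. Compute the minimizer $x$ of (14).
2. If $x_j=0$ for some $j\in T$, remove one such $j$ from $T$.
3. Otherwise, let $i$ be the smallest index in $T\setminus T_0$. Move $p$ in a direction in which $c^\top G_pc$ does not decrease, until $p\in\{0,1\}$ or an entry of $G_pc$ vanishes. If $p=0$, remove $i$ from $T$. If $p>0$, update $w_i$ to match $p$.

Return $S=T$ if $|T|\le K$, and $S=T_0$ otherwise.

**Proposition 1.** *Let $Q\succ0$, let $W\succeq0$ be diagonal, and let $K\ge\operatorname{df}(Q,W)+1$. Algorithm 1 runs in polynomial time and returns a set $S$ with $|S|\le K$ and*

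$$\min_{y\in\mathbb R^S_+}q(y)\le\min_{x\in\mathbb R^n_+}\ q(x)+\tfrac12x^\top Wx.$$

*Proof of Proposition 1.* The case $K\ge n$ is immediate. Otherwise, Lemma 1 shows that the initial value of $\Phi$ is at most the right-hand side. Step 2 does not increase $\Phi$, by Theorem 2.

In Step 3 the minimizer is strictly positive, so it equals $Gc$. The vector $G_pc$ is affine in $p$ and stays nonnegative during the move. Hence $\Phi=-\frac12c^\top G_pc$ along the move. This expression is affine in $p$, so a direction of nonincrease exists.

If the algorithm stops with $|T|=K$, then $G^{-1}=Q_T$, and $\Phi$ is the minimum of $q$ over $\mathbb R^T_+$. If it stops with $|T_0|=K$, then the last move ended at $G_1=Q_{T_0}^\dagger$. The vector $y=G_1c$ is then nonnegative, is supported on $T_0$, and has $q(y)=-\frac12c^\top G_1c$. The claimed inequality holds in both cases.

Each iteration either decreases $|T|+|T\setminus T_0|$ or is followed by a deletion, so there are $O(n)$ iterations. By the choice of $i$, at most one positive entry of $w$ differs from its initial value at any time. That entry is determined by a linear equation in $p$ whose coefficients involve only the original data. All numbers therefore have polynomial length. Each iteration evaluates (5) and solves a convex quadratic program, which takes polynomial time (Kozlov et al. 1980). ∎

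### 3.3. Incorporating Linear Constraints

We treat each constraint as a risk factor of very large variance.

*Proof of Theorem 1.* Let $B$ be $A$ with the row $e^\top$ appended, and let $v=q(x)+\frac12x^\top Wx$. For $M>0$, put

$$q_M(y)=q(y)+\tfrac M2\|B(y-x)\|^2.$$

Write $V=Q+W$. By the Sherman–Morrison formula and $W\preceq V$, adding $aa^\top$ to $Q$ increases $\operatorname{df}$ by

$$\frac{a^\top V^{-1}WV^{-1}a}{1+a^\top V^{-1}a}<1.$$

Hence $\operatorname{df}(Q+MB^\top B,W)<K-1$.

To obtain a positive definite matrix, we pass to the pair

$$\big(Q+MB^\top B+\epsilon W,\ (1-\epsilon)W\big),\qquad 0<\epsilon<1.$$

This increases $\operatorname{df}$ by at most $\epsilon n$, so we can choose $\epsilon$ to keep it below $K-1$. Apply Proposition 1 to $q_M(y)+\frac\epsilon2y^\top Wy$, using $x$ on the right-hand side. We obtain a set $S$ with $|S|\le K$ such that

$$q_M(y)\le v\quad\text{for some }y\in\mathbb R^S_+.\tag{15}$$

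Let $v_S=\min\{q(y):y\in\mathbb R^S_+,\ By=Bx\}$. We claim that for large $M$, no set with $v_S>v$ satisfies (15). There are two cases.

- If $v_S=+\infty$, then $\rho:=\|B(y-x)\|$ is at least some $\rho_S>0$ on $\mathbb R^S_+$, because $B\,\mathbb R^S_+$ is closed. Since $e^\top y\le1+\rho$, we have $q_M(y)\ge\frac M2\rho^2-\|c\|_\infty(1+\rho)$. For large $M$, this exceeds $v$ for all $\rho\ge\rho_S$.
- If $v<v_S<\infty$, let $\pi_S$ be an optimal multiplier for $By=Bx$. Then $q_M\ge v_S-\|\pi_S\|^2/(2M)$ on $\mathbb R^S_+$. This again exceeds $v$ for large $M$.

There are finitely many sets $S$, so one value of $M$ works for all of them. For rational data, the standard size bounds for linear and convex quadratic programs let us take $1/\rho_S$, $1/(v_S-v)$ and $\|\pi_S\|$ to be at most $2^{\mathrm{poly}}$, uniformly in $S$. We can thus choose $M$, and then $\epsilon$, of polynomial length. Solving the program that defines $v_S$ produces $y$. ∎

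## 4. Guarantees for Sparse Portfolio Selection

We obtain our guarantees by choosing $W$ appropriately.

### 4.1. Rounding the Perspective Relaxation

**Theorem 3.** *Let $(x,z)$ be feasible for Problem (3). Put $d=d(\gamma Z^{1/2}\Sigma Z^{1/2})$ and $\delta=d+m+2$. The following portfolios exist and are computable in polynomial time.*

*(a) A portfolio $y\in\mathcal X$ with $\|y\|_0\le\lceil e^\top z+\delta\rceil\le k+\lceil d\rceil+m+2$ and $f(y)\le F(x,z)$.*

*(b) If $\delta<k$, a portfolio $y\in\mathcal X$ with $\|y\|_0\le k$ and*

$$f(y)\le F(x,z)+\frac{\delta}{k-\delta}\cdot\frac1{2\gamma k}.$$

*If also $\mu=0$, this portfolio satisfies $f(y)\le\frac{k}{k-\delta}F(x,z)$.*

**Remark 2.** At an optimal $(x,z)$, part (b) bounds the duality gap of (3). The case $\mu=0$ covers minimum-variance problems with a return target, which is one row of $A$.

**Remark 3.** Suppose $\Sigma$ is the sum of two positive semidefinite matrices, one of rank $r$ and one with diagonal entries at most $\sigma_0$. Then $d\le r+\gamma\sigma_0k$, by the rank-one estimate in Section 3.3. Each strong factor costs at most one position, and the cost of the residual is proportional to $\gamma$, whatever its rank.

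*Proof of Theorem 3.* For (a), discard the securities with $z_i=0$, and take

$$Q=\Sigma+\tfrac1\gamma I,\qquad W=\tfrac1\gamma(Z^{-1}-I),\qquad c=\mu.$$

Then $q=f$ and $q(x)+\frac12x^\top Wx=F(x,z)$. With $M=\gamma Z^{1/2}\Sigma Z^{1/2}$, we have

$$\operatorname{df}(Q,W)=\operatorname{tr}\,(M+Z)(M+I)^{-1}\le d+e^\top z.$$

Theorem 1 now gives (a).

For (b), let $\theta=\frac1{k-\delta}-\frac1k$ and $\varphi(t)=t/(1+\theta t)$. Set $z_i'=x_i\,\varphi(z_i/x_i)$ if $x_i>0$, and $z_i'=0$ otherwise. Then $x_i^2/z_i'=x_i^2/z_i+\theta x_i$, so

$$F(x,z')=F(x,z)+\frac\theta{2\gamma}.$$

Since $\varphi$ is concave and increasing, Jensen's inequality gives $e^\top z'\le\varphi(k)=k-\delta$. Also $z'\le z$, and $d=d(\gamma\Sigma^{1/2}Z\Sigma^{1/2})$ is nondecreasing in $z$. Part (a), applied to $(x,z')$, therefore returns a $k$-sparse portfolio with the stated value. If $\mu=0$, the Cauchy–Schwarz inequality gives $F(x,z)\ge1/(2\gamma k)$, which yields the ratio. ∎

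### 4.2. How Many Securities Are Needed to Track a Portfolio?

The penalty $W$ need not be part of the model, so Theorem 1 also applies to the unregularized problem.

**Theorem 4.** *Let $\lambda>0$.*

*(a) Let $x\in\mathcal X$, define $d_\lambda$ by (4), and let $K\ge d_\lambda+m+2$ be an integer. In polynomial time one can find a $K$-sparse $y\in\mathcal X$ with*

$$(y-x)^\top\Sigma(y-x)\le\lambda.\tag{16}$$

*One can likewise find a $K$-sparse $y\in\mathcal X$ whose objective in Problem (1) exceeds that of $x$ by at most $\lambda/2$.*

*(b) For any $\lambda_1,\dots,\lambda_n>0$, there is a pair $(\Sigma,x)$ with this spectrum for which every $y\in\Delta$ satisfying (16) has $\|y\|_0\ge d_\lambda$.*

*Proof of Theorem 4.* For (a), restrict to the support of $x$, and take $Q=\Sigma$ and $W=\lambda\operatorname{Diag}(x)^{-1}$. Then $x^\top Wx=\lambda$ and $\operatorname{df}(Q,W)=d_\lambda$. Theorem 1 gives the first claim with $c=\Sigma x$, and the second with $c=\mu$.

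For (b), let $x_i=\alpha\lambda_i/(\lambda_i+\lambda)^2$, with $\alpha>0$ chosen so that $x\in\Delta$. Let $\Sigma=\operatorname{Diag}(\lambda_i/x_i)$. If $y\in\Delta$ has support $S$, then $e^\top(y-x)=0$ gives

$$\begin{aligned}
(y-x)^\top\Sigma(y-x)&=\sum_i\big[\Sigma_{ii}(y_i-x_i)^2-2\lambda(y_i-x_i)\big]\\
&\ge\sum_{i\notin S}(\lambda_i+2\lambda)x_i-\sum_{i\in S}\frac{\lambda^2x_i}{\lambda_i}\\
&=\sum_i(\lambda_i+2\lambda)x_i-\sum_{i\in S}\frac{(\lambda_i+\lambda)^2x_i}{\lambda_i}\\
&=\lambda+\alpha\,(d_\lambda-|S|).
\end{aligned}$$

Hence (16) forces $|S|\ge d_\lambda$. ∎

Since $n$ does not appear in the bound, it extends to infinite universes.

**Corollary 1.** *Let $\xi$ be a random element of a separable Hilbert space, with $\mathbb E\|\xi\|^2<\infty$ and covariance operator $C$. For every $\lambda>0$ and every integer $K>d(C/\lambda)+2$, some convex combination of $K$ points in the support of $\xi$ lies within distance $\sqrt\lambda$ of $\mathbb E\xi$.*

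*Proof of Corollary 1.* Translate so that $\mathbb E\xi=0$, and choose $\lambda'<\lambda$ with $d(C/\lambda')+2<K$. Draw independent copies $\xi_1,\dots,\xi_N$. Almost surely, their mean tends to $0$, and $C_N=\frac1N\sum_i\xi_i\otimes\xi_i$ tends to $C$ in trace norm. Hence $d(C_N/\lambda')+2<K$ for large $N$.

Apply Theorem 4(a) to the Gram matrix of the sample, with $x=e/N$ and $m=0$. It gives a convex combination of $K$ sample points within $\sqrt{\lambda'}$ of the sample mean. For large $N$, this point is within $\sqrt\lambda$ of $0$. ∎

In particular, if a kernel's eigenvalues are $O(j^{-a})$ with $a>1$, there are $K$-point quadrature rules with convex weights and squared worst-case error $O(K^{-a})$. The tail-sum bound in Table 1 gives $O(K^{1-a})$.

### 4.3. An Approximation Scheme for Factor Models

Theorem 3 handles large $k$. For small $k$ we use a discretized dynamic program, in the spirit of Bienstock and Chen (2024).

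**Theorem 5.** *Suppose that $m=0$ and $\Sigma=X^\top X$ for a given nonzero $X\in\mathbb Q^{r\times n}$. Let $\sigma=\max_i\Sigma_{ii}$ and $0<\varepsilon\le1$. A feasible solution of Problem (2) within $\varepsilon/(2\gamma k)$ of optimal can be found in time*

$$\big(2r(1+\gamma\sigma)/\varepsilon\big)^{O(r)}\cdot\mathrm{poly}(\text{input length}).$$

*If $\mu=0$, this solution is a $(1+\varepsilon)$-approximation.*

**Remark 4.** The ridge term is essential. Without it, deciding whether $k$ securities attain zero variance amounts to computing the minimum size of a Carathéodory set. That problem is W[1]-hard in the dimension $r$ (Knauer et al. 2011). Unless FPT = W[1], no algorithm that is fixed-parameter tractable in $r$ achieves any finite ratio for Problem (1) with $\mu=0$.

*Proof of Theorem 5.* If $k\ge(r+2)(1+2/\varepsilon)$, solve the convex problem (3) to accuracy $\varepsilon/(4\gamma k)$ and apply Theorem 3(b). This suffices, because $\delta\le r+2$ gives $\delta/(k-\delta)\le\varepsilon/2$.

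Otherwise $k\le9r/\varepsilon$. Put $N=\lceil8rk^2(1+\gamma\sigma)/\varepsilon\rceil$, and let $x^\star$ be optimal for (2).

We first discretize the weights. The fractional parts of $Nx^\star$ have an integer sum, so they form a convex combination of binary vectors with that sum. Hence $x^\star$ is the mean of a random $k$-sparse $y\in\Delta$ with $Ny$ integral and $\|y-x^\star\|_1\le k/N$. It follows that

$$\mathbb Ef(y)-f(x^\star)\le\frac{(\sigma+1/\gamma)k^2}{2N^2}\le\frac\varepsilon{4\gamma k}.$$

We next discretize the loadings. Round the entries of $X$ toward zero to multiples of $h=\max_{i,j}|X_{ji}|/N$, and call the result $\tilde X$. On $\Delta$, this changes the objective by at most $\sigma\sqrt r/N\le\varepsilon/(8\gamma k)$.

It therefore suffices to minimize the modified objective over $k$-sparse $y\in\Delta$ with $Ny$ integral. We process the securities in order. A label records the number of positions, the total weight, and the integer vector $N\tilde Xy/h\in[-N^2,N^2]^r$. For each label we keep the least value of $\|y\|^2/(2\gamma)-\mu^\top y$, and we add $\frac12\|\tilde Xy\|^2$ at the end. There are $N^{O(r)}$ labels, which gives the stated time. ∎

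## 5. Optimality of the Guarantees

Theorem 4(b) shows that, when $m=0$, Theorem 1 is sharp to within two securities. We now examine Theorem 3(a).

### 5.1. A Lower Bound for the Relaxation

**Proposition 2.** *Let $k<n$, $\gamma>0$ and $0<d<n-1$. There is an instance with $m=0$ and $\mu=0$ in which an optimal solution of (3) has effective dimension $d$, and every portfolio attaining the value of (3) has at least $k+\frac{n-k}{n-1}d$ positions.*

*Proof of Proposition 2.* Let $\Sigma=a(I-ee^\top/n)$ and $\theta=\gamma ak/n$. The point $x=e/n$, $z=ke/n$ attains the lower bound $1/(2\gamma k)$, so it is optimal. Its effective dimension is $(n-1)\theta/(1+\theta)$, and we choose $a>0$ to make this equal to $d$.

A portfolio with $K$ positions has objective at least $\frac12[(a+1/\gamma)/K-a/n]$. This is at most $1/(2\gamma k)$ only if

$$K\ge\frac{k(1+\gamma a)}{1+\theta}=k+\frac{(n-k)\theta}{1+\theta}=k+\frac{n-k}{n-1}\,d.\qquad∎$$

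Since $\Sigma e=0$ in this instance, no nonzero diagonal $D\succeq0$ satisfies $\Sigma-D\succeq0$. Extracting a diagonal matrix therefore cannot strengthen the relaxation.

### 5.2. A Lower Bound for Polynomial-Time Algorithms

One might hope to do better by competing with Problem (2) itself. Since $d\le\operatorname{rank}\Sigma$, the next result shows that this does not lower the coefficient.

**Proposition 3.** *Fix $\eta\in(0,1)$ and $C\ge0$. Consider Problem (2) with $m=0$, $\mu=0$ and $\gamma$ part of the input. Unless P = NP, no polynomial-time algorithm always returns a portfolio with at most $k+(1-\eta)\operatorname{rank}\Sigma+C$ positions whose objective is at most the optimal value of (2).*

*Proof of Proposition 3.* For every constant $b>1$, it is NP-hard to distinguish set systems that have an exact cover by $k$ sets from those that have no cover by $bk$ or fewer sets (Bellare et al. 1993; see also Arora et al. 1997). Fix an integer $b\ge(1+C)/\eta$ and put $r=bk$, so that $k+(1-\eta)r+C\le r$.

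For sets $S_1,\dots,S_n\subseteq[N]$, let $v_i=k\mathbf 1_{S_i}-e$. An exact cover gives $k$ of these vectors with mean zero. In the other case, every $r$-sparse $y\in\Delta$ leaves an element uncovered, so $\sum_iy_iv_i$ has an entry equal to $-1$.

We reduce the dimension to $r$ with the matrix $U_{pj}=t^{pj}$, $p\in[r]$, $j\in[N]$, of Gabizon and Raz (2008). Let $V$ consist of $s\le r$ linearly independent vectors $v_i$. The leading $s\times s$ minor of $UV$ is an integer polynomial in $t$, and we claim that it is nonzero. After column operations, the columns of $V$ have their last nonzero entries in rows $j_1<\dots<j_s$. Entry $(p,p')$ of $UV$ then has degree $pj_{p'}$. By the rearrangement inequality, the diagonal term of the minor has strictly the largest degree, which proves the claim.

The coefficients of these polynomials are at most $2^{\mathrm{poly}}$ in magnitude. Thus one integer $t$ of polynomial length exceeds all their real roots. For this $t$, the matrix $U$ is injective on the span of any $r$ of the $v_i$.

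Let $X=U[v_1\cdots v_n]$ and $\Sigma=X^\top X$, which has rank at most $r$. If there is an exact cover, the optimal value of (2) is at most $1/(2\gamma)$. In the other case, $Xy\ne0$ for every $r$-sparse $y\in\Delta$. The size bounds for quadratic programs then give a computable $\rho=2^{-\mathrm{poly}}$ with $\|Xy\|^2\ge\rho$ for all such $y$. With $\gamma=2/\rho$, each of them has $f(y)\ge1/\gamma$. The algorithm's output would therefore distinguish the two cases. ∎

### 5.3. Summary of Findings

1. For long-only portfolios, attaining the perspective bound costs at most $\lceil d\rceil+m+2$ extra positions, and the coefficient of $d$ is optimal.
2. Without side constraints, the worst-case number of securities needed to track a portfolio with variance $\lambda$ lies between $\lceil d_\lambda\rceil$ and $\lceil d_\lambda\rceil+2$, for every spectrum.
3. Without side constraints and with $\gamma\sigma$ bounded, Problem (2) has an approximation scheme that is fixed-parameter tractable in the number of factors.

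These results do not cover minimum investment constraints, and each upper bound on an individual weight counts toward $m$. The additive term $m+2$ does not vanish as $\gamma\to0$, so Theorem 3 is most informative when $k$ is large compared with $m+2$.

## References

Arora S, Babai L, Stern J, Sweedyk Z (1997) The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. System Sci.* 54.

Askari A, d'Aspremont A, El Ghaoui L (2022) Approximation bounds for sparse programs. *SIAM J. Math. Data Sci.* 4.

Aubin JP, Ekeland I (1976) Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.* 1.

Bach F (2017) On the equivalence between kernel quadrature rules and random feature expansions. *J. Mach. Learn. Res.* 18.

Bansal N (2019) On a generalization of iterated and randomized rounding. *STOC*.

Belhadji A, Bardenet R, Chainais P (2020) Kernel interpolation with continuous volume sampling. *ICML*.

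Bellare M, Goldwasser S, Lund C, Russell A (1993) Efficient probabilistically checkable proofs and applications to approximation. *STOC*.

Bertsimas D, Cory-Wright R (2022) A scalable algorithm for sparse portfolio selection. *INFORMS J. Comput.* 34. arXiv:1811.00138.

Bienstock D (1996) Computational study of a family of mixed-integer quadratic programming problems. *Math. Programming* 74.

Bienstock D, Chen T (2024) Solving convex QPs with structured sparsity under indicator conditions. arXiv:2411.11722.

Darroch JN (1964) On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 35.

Dereziński M, Liang F, Mahoney MW (2020) Bayesian experimental design using regularized determinantal point processes. *AISTATS*.

Deshpande A, Rademacher L (2010) Efficient volume sampling for row/column subset selection. *FOCS*.

Frangioni A, Gentile C (2006) Perspective cuts for a class of convex 0–1 mixed integer programs. *Math. Programming* 106.

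Gabizon A, Raz R (2008) Deterministic extractors for affine sources over large fields. *Combinatorica* 28.

Hayakawa S, Oberhauser H, Lyons T (2022) Positively weighted kernel quadrature via subsampling. *NeurIPS*.

Knauer C, Tiwary HR, Werner D (2011) On the computational complexity of Ham-Sandwich cuts, Helly sets, and related problems. *STACS*.

Kozlov MK, Tarasov SP, Khachiyan LG (1980) The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.* 20.

Lawson CL, Hanson RJ (1974) *Solving Least Squares Problems*. Prentice-Hall.

Li L, Dwivedi R, Mackey L (2024) Debiased distribution compression. *ICML*.

Markowitz H (1952) Portfolio selection. *J. Finance* 7.

Mutný M, Dereziński M, Krause A (2020) Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*.

Nikolov A, Singh M, Tantipongpipat U (2019) Proportional volume sampling and approximation algorithms for A-optimal design. *SODA*.

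Pilanci M, Wainwright MJ, El Ghaoui L (2015) Sparse learning via Boolean relaxations. *Math. Programming* 151.

Pisier G (1981) Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Rodomanov A, Kropotov D (2020) A randomized coordinate descent method with volume sampling. *SIAM J. Optim.* 30.

Udell M, Boyd S (2016) Bounding duality gap for separable problems with linear constraints. *Comput. Optim. Appl.* 64.

Xie W, Deng X (2020) Scalable algorithms for the sparse ridge regression. *SIAM J. Optim.* 30.

Yi S, Li Y (2026) Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738.
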